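# The Limits of heSRPT: NP-Hardness with General Weights, Two Speedup Functions, or Two Batches

Claude

*Autonomous unpublished manuscript*

## Abstract

A parallelizable job runs faster on more servers, but each added server helps less than the last. For the speedup function $s(k)=k^p$, the heSRPT policy of Berg, Vesilo and Harchol-Balter minimizes mean slowdown, and more generally weighted flow time, in closed form. It rests on three assumptions: weights favor small jobs, all jobs share one exponent, and all jobs are present at time 0.

We show that removing any one of these assumptions makes exact optimization NP-hard. With general weights, the problem is strongly NP-hard for every fixed rational $p\in(0,1)$. Minimizing mean slowdown is NP-hard with just two exponents, given as part of the input. Minimizing mean flow time is NP-hard when each job has its own exponent. Finally, for every fixed rational $p\in(0,1)$, minimizing mean slowdown is NP-hard with two known arrival times.

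The first result rules out a fully polynomial approximation scheme unless P = NP. The others are weak NP-hardness results, proved on instances exponentially close to ones that heSRPT solves.

## 1 Introduction

A system running parallelizable jobs must decide how to divide its servers among them. Concentrating the servers finishes one job early, while spreading them out gets more work done. Berg, Vesilo and Harchol-Balter [1] resolved this tradeoff exactly for a batch of jobs with speedup $k^p$. Their policy, heSRPT, completes the shortest job first and gives every job an explicit share of the system.

Their paper suggests three extensions. It observes that the shortest-job-first order fails for general weights. It fits different exponents to different benchmark programs. It also explains why even one known future arrival disrupts the analysis. We prove that none of these extensions has an efficient exact solution unless P = NP.

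### Our Model

We use the model of [1], with the servers normalized to one divisible unit. There are $M$ jobs. Job $j$ has a weight $w_j>0$, an exponent $p_j\in(0,1)$, and a size $x_j>0$, which is its running time on the whole system. A policy chooses shares $\theta_j(t)\ge0$ with $\sum_j\theta_j(t)\le1$, and job $j$ is served at rate $\theta_j(t)^{p_j}$. Unless stated otherwise, all jobs are present at time 0.

Let $T_j$ be the completion time of job $j$, and let $F^*$ be the minimum of $\sum_jw_jT_j$. Weights proportional to $1/x_j$ give *mean slowdown*, and equal weights give *mean flow time*. Measuring flow time from a job's arrival changes the objective only by a constant. Weights *favor small jobs* if $x_i<x_j$ implies $w_i\ge w_j$. They *favor large jobs* if it implies $w_i\le w_j$.

Inputs are rational, and hardness refers to deciding whether $F^*$ is at most a given rational. For a fixed exponent $p$ we write
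$$r=\frac1{1-p},\qquad \rho=r-1=pr .$$
Constants in asymptotic notation depend only on $p$. We assume that the instances we reduce from are sufficiently large.

### Why the Completion Order Is Counter-intuitive

When $p=1$, it is optimal to sort jobs by $w_j/x_j$ [6]. One might expect some modified index to work for $p<1$.

Take $p=1/2$, a job A of size 10 and weight 1, and a job B of size 21 and weight 4. Formula (2) below gives the value $112.88$ for completing B first and $114$ for completing A first. Now add a very long job of weight 4, which completes last. The contributions of A and B total $187.15$ if B is first and $186.72$ if A is first. The third job has reversed their order, so no index computed from a single job can be optimal.

### Why Proving Hardness Is Delicate

Scheduling reductions usually rely on something rigid, such as a machine boundary, a deadline, or a kink in a cost function. The function $k^p$ offers none of these. In fact, when every job carries a small fraction of the weight, the index $w_j^p/x_j$ is correct to leading order. Our reductions therefore cancel the leading terms and encode the hard problem in what remains.

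### Contributions

- In Section 4, we show that a heavy job can be pinned to a chosen place in the completion order by adjusting its size. This gives strong NP-hardness for general weights.
- In Sections 5.1–5.3, we compute how ordering decisions interact when exponents differ slightly. This gives NP-hardness for mean slowdown with two exponents, and for mean flow time with job-dependent exponents.
- In Section 5.4, we use the same base instances to prove NP-hardness for mean slowdown with two arrival times.

## 2 Prior Work

The closest algorithmic work is by Li, Ju, Eryilmaz and Shroff [2], who extend heSRPT to a general common concave speedup function. They still require a single batch and weights that favor small jobs. They pose the completion order under heterogeneous speedups as an open problem. Li, Harchol-Balter and Berg [3] study multiple speedup functions in a mean-field limit. Vaze and Nair [4] give a constant-competitive online policy for mean flow time under speedup $k^p$.

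Jäger, Lindermayr and Zondervan [5] express the optimum as a minimum over completion orders of linear functions of the sizes. Their result covers a class of scheduling problems that includes concave speedups. Our Lemma 1 is their formula, and it is the starting point of all our reductions.

Hardness is known for other rate models. The capped speedup $\min(k,1)$ gives identical parallel machines, where weighted completion time is strongly NP-hard [7, 8]. For $p=1$, mean slowdown is NP-hard with an unbounded number of arrival times [9]. Several speed scaling problems are NP-hard [10, 11], as is single-machine scheduling with a piecewise linear cost [12]. These results do not cover $k^p$ with $0<p<1$, and we know of no published hardness result for flow time or slowdown in that model.

We borrow three further ideas. Laying jobs along an axis of cumulative weight is the viewpoint of Megow and Verschae [13]. Separator jobs are standard in reductions from 3-PARTITION [8]. The order of two jobs serves as a binary choice in the speed scaling reductions of [10, 11].

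## 3 Overview of Our Results

We first remove the assumption on the weights.

**Theorem 1 (General Weights).** *Fix a rational $p\in(0,1)$. Minimizing weighted flow time for jobs with common exponent $p$, all present at time 0, is strongly NP-hard. It has no fully polynomial approximation scheme unless P = NP. Both statements hold even if weights favor large jobs.*

Next we return to the two metrics of [1] and let the exponents differ.

**Theorem 2 (Different Speedup Functions).** *Fix a nonempty open interval $I\subset(0,1)$. Suppose all jobs are present at time 0, and their exponents lie in $I$ and are part of the input.*

*(a) Minimizing mean flow time is NP-hard.*

*(b) Minimizing mean slowdown is NP-hard, even with only two distinct exponents.*

On the instances behind both theorems, $F^*$ can be computed to the required precision from an optimal completion order. Finding that order, the task posed in [2], is therefore NP-hard as well.

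Finally, we keep one exponent and delay some of the jobs.

**Theorem 3 (Two Batches).** *Fix a rational $p\in(0,1)$. Minimizing mean slowdown for jobs with common exponent $p$ is NP-hard, even if there are only two arrival times and the whole instance is known in advance.*

## 4 Hardness of Weighted Flow Time

### 4.1 The Value of a Completion Order

As in [1], an *order* lists jobs from the last to complete to the first. Given prices $v_j\ge0$ and a set $S$ of jobs, define
$$H(S)=\max\Big\{\sum_{j\in S}v_j\theta_j^{p_j}:\ \theta\ge0,\ \sum_j\theta_j\le1\Big\}.$$
For nonempty $S$ and positive prices, Lagrangian duality gives
$$H(S)=\min_{\lambda>0}\Big[\lambda+\sum_{j\in S}\varphi_j(\lambda)\Big],\qquad 
\varphi_j(\lambda)=(1-p_j)\,v_j^{\frac1{1-p_j}}\Big(\frac{p_j}{\lambda}\Big)^{\frac{p_j}{1-p_j}}. \tag{1}$$

Fix an order $\pi$, number the jobs accordingly, and put $z_k=w_1+\dots+w_k$. Choose $v_1,v_2,\dots$ in turn so that $H(\{1,\dots,k\})=z_k$. Each choice exists and is unique, because the left side increases continuously and strictly from $z_{k-1}$ to infinity as $v_k$ grows. The *value* of the order is $F^\pi=\sum_jx_jv_j$.

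**Lemma 1 ([5]).** *$F^*=\min_\pi F^\pi$, and the order of any optimal policy attains the minimum.*

*Proof.* See Appendix A. ∎

With a common exponent, $H(S)=(\sum_{j\in S}v_j^r)^{1/r}$, and so
$$F^\pi=\sum_k x_k\big(z_k^r-z_{k-1}^r\big)^{1/r}. \tag{2}$$
For the shortest-job-first order, this is the heSRPT formula of [1].

### 4.2 Pinning Heavy Jobs

Think of job $k$ as occupying the interval $[z_{k-1},z_k]$. We will choose sizes so that a job of weight $w$ pays, in effect, $w^3$ times the squared distance from its midpoint to a target.

**Proof of Theorem 1.** An instance of 3-PARTITION consists of integers $c_1,\dots,c_{3m}\in(D/4,D/2)$ with sum $mD$. Deciding whether they split into $m$ groups of sum $D$ is strongly NP-hard [8]. Put
$$\Lambda=24m^3D^3,\qquad W=mD+(m-1)\Lambda,\qquad K=W^8,\qquad \alpha=\frac{p^3}{24(1-p)}.$$

*The instance.* There are $3m$ *items*, with weights $c_i$ and target $K$. There are $m-1$ *separators*, each of weight $\Lambda$. The $k$th separator has target $K+kD+(k-\frac12)\Lambda$. An item or separator $j$ with target $t_j$ has size
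$$x_j=r^{p-1}w_j^p(1+\zeta_j),\qquad \zeta_j=\frac{\alpha(2-p)\,w_j^2}{p\,t_j^2}.$$
There is also one *anchor*, of weight $K$ and size $x_0=2(K+W)\sum_{j\ne0}x_j$. The weights are integers and $\zeta_j=O(W^2/K^2)$, so weights favor large jobs.

*The anchor is listed first.* If it is first, its price is $K$, and every other price is at most $K+W$. Otherwise its price is at least $((K+1)^r-1)^{1/r}\ge K+\frac12$. By the choice of $x_0$, the second case is worse. We may thus assume that the other jobs tile $[K,K+W]$.

*The cost of one job.* Suppose job $j$ has weight $w$ and midpoint $t$, and let $s=w/t$. Its term in (2) is $(1+\zeta_j)wt^p\psi(s)$, where
$$\psi(s)=\left[\frac{(1+s/2)^r-(1-s/2)^r}{rs}\right]^{1/r}=1+\frac{p(r-2)}{24}s^2+O(s^4).$$
The integral of $z^p$ over its interval is $wt^p\chi(s)$, where $\chi(s)=1-\frac{p(1-p)}{24}s^2+O(s^4)$. Both functions are analytic near 0, and $\psi-\chi=\alpha s^2+O(s^4)$.

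These integrals sum to $\int_K^{K+W}z^p\,dz$ in every order. Hence only the excess matters:
$$f_j(t)=wt^p\big[(1+\zeta_j)\psi(w/t)-\chi(w/t)\big]=\zeta_jwt^p+\alpha w^3t^{p-2}+R_j(t).$$
Here $R_j=wt^p[\zeta_j(\psi-1)+\psi-\chi-\alpha s^2]$, so $R_j'(t)=O(W^5K^{p-5})$ on $[K,K+W]$. The other two terms together have derivative
$$\alpha(2-p)w^3t^{p-3}\Big(\frac{t^2}{t_j^2}-1\Big)=2\alpha(2-p)K^{p-4}w^3(t-t_j)\big(1+O(W/K)\big).$$

Integrate from $t_j$ to the actual midpoint $t_j^\pi$, and sum over the at most $W$ jobs. This gives
$$F^\pi=F_0+\alpha(2-p)K^{p-4}\big(Q(\pi)+O(W^7/K)\big),\qquad Q(\pi)=\sum_{j\neq0}w_j^3(t_j^\pi-t_j)^2, \tag{3}$$
where $F_0=x_0K+\int_K^{K+W}z^p\,dz+\sum_{j\ne0}f_j(t_j)$ does not depend on $\pi$.

*The gap.* If a partition exists, list its groups with the separators between them. Every separator is then on target. Since $W\le2m\Lambda$,
$$Q(\pi)\le 3mD^3W^2\le12m^3D^3\Lambda^2=\Lambda^3/2 .$$

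Conversely, if every separator is on target, the items fill $m$ intervals of length $D$ and so form a partition. A separator's displacement from its target is an integer. Hence, if no partition exists, every order has $Q(\pi)\ge\Lambda^3$.

The error $O(W^7/K)$ in (3) is $o(1)$. The two cases are therefore separated by a computable threshold, with relative gap $1/\mathrm{poly}(W)$. By (2), changing the sizes by a small relative amount changes $F^*$ by at most that relative amount. We may therefore scale and round all sizes to polynomially bounded integers while keeping half the gap. Both claims follow. ∎

## 5 Hardness of Mean Slowdown and Mean Flow Time

### 5.1 Pairs of Twin Jobs

We reduce from the following form of PARTITION.

**Lemma 2.** *Given rationals $1\le\nu_1<\dots<\nu_n\le2$ with consecutive differences at least $1/(2n+8)$, it is NP-hard to decide whether $\sum_i\sigma_i\nu_i=0$ for some $\sigma\in\{\pm1\}^n$.*

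*Proof.* See Appendix B. ∎

Fix a rational $p$, and set
$$\varepsilon=n^{-20},\qquad \eta=n^{-17},\qquad h=n^{-2}.$$
A job of size $x$ gets weight $\varepsilon x^{-\gamma}$, with $\gamma=0$ for mean flow time and $\gamma=1$ for mean slowdown.

A *base instance* has common exponent $p$ and two kinds of jobs:

- There are $2^\gamma/\varepsilon$ *background* jobs of size 2. Their total weight is 1.
- There are $P\le4n$ *pairs*. Both jobs of pair $b$ have size $X_b\in[\frac12,\frac32]$ and weight $\varepsilon\omega_b$, where $\omega_b=X_b^{-\gamma}$. We require $X_b-X_{b+1}\ge n^{-9}$.

Call an order *regular* if it lists the background, then pair 1, then pair 2, and so on. We number the positions after the background $1,\dots,2P$, so that now $z_0=1$.

**Lemma 3 (Stability).** *There is a bound $B=2^{\mathrm{poly}(n)}$ such that the following hold whenever the sizes, weights and exponents are within $1/B$ of those of a base instance.*

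1. *Each $F^\pi$ is analytic in these data, and its derivatives of order at most three are bounded by $B$. It can be evaluated to polynomially many bits in polynomial time.*
2. *Every irregular order has value at least $F^*+1/\mathrm{poly}(n)$.*

*Proof.* See Appendix C. ∎

Near a base instance, the only decisions left are the orders within the pairs. We write $O^*(\cdot)$ to hide factors of $2^{\mathrm{poly}(n)}$.

### 5.2 How Two Pairs Interact

Describe exponents by $p_j/(1-p_j)=\rho+e_j$. We perturb a base instance as follows.

| Job | $e_j$ | Size | Weight |
|---|---|---|---|
| background | $e$ | $2$ | $\varepsilon2^{-\gamma}$ |
| position $2b-1$ | $-u_b$ | $X_b/(1+\xi_b)$ | $\varepsilon\omega_b(1+\gamma\xi_b)$ |
| position $2b$ | $+u_b$ | $X_b/(1-\xi_b)$ | $\varepsilon\omega_b(1-\gamma\xi_b)$ |

Let $L(e,u,\xi)$ be the value of this order. Exchanging the two jobs of pair $b$ is the same as negating $(u_b,\xi_b)$. We use the sizes to cancel the first-order effect of the exponents. Define
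$$\beta_b(e)=-\frac{\partial L/\partial u_b}{\partial L/\partial\xi_b}(e,0,0),\qquad \tilde L(e,u)=L\big(e,u,(\beta_b(e)u_b)_b\big),$$
so that $\nabla_u\tilde L(e,0)=0$.

**Lemma 4 (Interaction).** *At the origin, $\partial L/\partial\xi_b\ge1/\mathrm{poly}(n)$. For $b<c$,*
$$\frac{\partial^2\tilde L}{\partial u_b\,\partial u_c}(0,0)=C\,a_bd_c,\qquad C=\rho\, r^{-2-p}\varepsilon^{4-p},$$
*where $a_b$ and $d_b$ are efficiently computable and satisfy*
$$a_b=\frac{z_{2b}^r-2z_{2b-1}^r+z_{2b-2}^r}{r\rho\,\varepsilon^2}=\omega_b^2+O(\eta),\qquad d_b=X_b\,\omega_b^{2-p}+O(\eta).$$
*For $\gamma=1$, the first partial derivatives of both error terms in $\omega_1,\dots,\omega_P$ are also $O(\eta)$.*

*Proof.* **Step 1: a recursion for the prices.** In (1), substitute $\lambda=p\exp(t)$ and
$$y_j=(1+e_j/\rho)^{\rho+e_j}(1+e_j/r)^{-r-e_j}\,v_j^{\,r+e_j}.$$
Then $v_j=(1+O(e_j^2))\,y_j^{1/(r+e_j)}$. The equation for a prefix of total weight $z$ becomes
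$$\min_t\Big[p\exp(t)+\frac1r\sum_jy_j\exp(-(\rho+e_j)t)\Big]=z. \tag{4}$$
Equivalently,
$$\sum_jy_j\exp(-e_jt)\ \ge\ rz\exp(\rho t)-\rho\exp(rt)\quad\text{for all }t,$$
with tangency at the minimizer. The right side equals $z^r-\frac12r\rho z^r(t-\ln z)^2+O(|t-\ln z|^3)$.

Let $Y=\sum y_j$ and $\mu=\sum e_jy_j$ over the prefix. Equating derivatives gives $t=\ln z+\mu/(r\rho z^r)$, up to second-order terms in the $e_j$. Equating values then gives, up to third-order terms,
$$Y=\Phi(z,\mu)-\tfrac12(\ln z)^2\sum_je_j^2y_j,\qquad \Phi(z,\mu)=z^r+\mu\ln z+\frac{\mu^2}{2r\rho z^r}.$$

Now let $e=0$ and perturb only pairs $b<c$, with $\xi_b$ and $\xi_c$ proportional to $u_b$ and $u_c$. We want the Taylor coefficients of $u_c$ and $u_bu_c$. We may therefore discard all multiples of $u_b^2$ and $u_c^2$, which include all third-order terms. What remains is
$$y_k=\Phi(z_k,\mu_k)-\Phi(z_{k-1},\mu_{k-1}),\qquad \mu_k=\mu_{k-1}+e_ky_k,\qquad v_k=y_k^{1/(r+e_k)}. \tag{5}$$

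Pair $c$ does not affect the prices of jobs listed before it. Pair $b$ has fixed total weight, so it affects positions from $2c-1$ onward only through
$$\mu:=\mu_{2c-2}=(y_{2b}-y_{2b-1})u_b=r\rho\,\varepsilon^2a_bu_b. \tag{6}$$

**Step 2: the response of pair $c$.** Put $i=2c-1$ and $j=2c$. Evaluate at $u_c=\xi_c=0$, treating everything as a function of $\mu$. Let $\tau_k=\partial_\mu\Phi(z_k,\mu)$ and $G=\varepsilon\omega_c\,\partial_z\Phi(z_i,\mu)$. Differentiating (5) in $u_c$ gives
$$\partial y_i=-y_i\tau_i,\qquad \partial y_j=y_j\tau_i+(y_j-y_i)(\tau_j-\tau_i),\qquad \partial y_k=(y_j-y_i)(\tau_k-\tau_{k-1})\quad(k>j).$$
Differentiating in $\xi_c$ gives $\partial y_i=\gamma G=-\partial y_j$, with no change in later positions.

Substitute these into $L=\sum_kx_ky_k^{1/(r+e_k)}$. With $s=y_j/y_i$ and $V=X_c(y_j^{1/r}-y_i^{1/r})$, we obtain
$$\frac{\partial L}{\partial u_c}=V\,U(\mu),\qquad \frac{\partial L}{\partial\xi_c}=V\,\Xi(\mu),$$
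where
$$U=\frac{\tau_i}{r}-\frac1{r^2}\Big(\ln y_i+\frac{s^{1/r}\ln s}{s^{1/r}-1}\Big)+\frac{s-1}{r(s^{1/r}-1)}\sum_{k\ge j}\frac{x_k}{X_c}\Big(\frac{y_i}{y_k}\Big)^{p}(\tau_k-\tau_{k-1}),$$
$$\Xi=1+\frac{\gamma G}{ry_i}\cdot\frac{1-s^{-p}}{s^{1/r}-1}.$$
By definition, $U(0)+\beta_c(0)\Xi(0)=0$. Together with (6), this shows that the mixed derivative equals
$$r\rho\,\varepsilon^2a_b\cdot V(0)\big(U'(0)+\beta_c(0)\Xi'(0)\big). \tag{7}$$
The factor after $a_b$ does not depend on the choice of $b$. Thus (7) defines $d_c$ by an explicit formula.

**Step 3: estimates.** Write $\bar O(\cdot)$ for a bound that holds at $\mu=0$ for a function and for its derivatives up to order two. The derivatives are taken in $\mu$ and, when $\gamma=1$, also in the $\omega$'s.

We have $z_k=1+\bar O(n\varepsilon)$. Let $\vartheta(\mu)=\partial_z\Phi(1,\mu)=r+\mu-\mu^2/(2\rho)$. The ratio $y_k/w_k$ is the average of $\partial_z\Phi$ over $[z_{k-1},z_k]$. Hence each of
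$$\frac{y_k}{w_k}-\vartheta(\mu),\qquad \frac{G}{\varepsilon\omega_c}-\vartheta(\mu),\qquad \tau_k-\frac{\mu}{r\rho},\qquad s-1$$
is $\bar O(n\varepsilon)$. The three quotients involving $s$ are analytic at $s=1$. Therefore
$$U=\frac{\mu}{r^2\rho}-\frac{\ln(\varepsilon\omega_c)+\ln\vartheta(\mu)+r}{r^2}+\bar O(n^2\varepsilon),\qquad \Xi=1+\gamma p+\bar O(n\varepsilon).$$
It follows that $\beta_c(0)$ and its first $\omega$-derivatives are $O(\log n)$. Since $n^2\varepsilon\log n=O(\eta)$,
$$U'(0)+\beta_c(0)\Xi'(0)=\frac1{r^2\rho}-\frac1{r^3}+O(\eta)=\frac1{r^3\rho}+O(\eta),$$
and the error has first $\omega$-derivatives $O(\eta)$.

Writing the second difference of $z^r$ as a double integral gives $a_c=\omega_c^2+\bar O(n\varepsilon)$. Consequently,
$$V(0)=X_c\,\rho\,r^{-p}(\varepsilon\omega_c)^{2-p}\big(1+\bar O(n\varepsilon)\big).$$
This gives the bound on $\partial L/\partial\xi_c$. Substituting into (7) gives the estimate for $d_c$. ∎

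Now choose positive numbers $q_b=O(1)$ and a small $\delta>0$. Consider the instance with $e=\delta$, $u_b=\delta q_b$ and $\xi_b=\beta_b(\delta)u_b$. Its regular orders have the values $\tilde L(\delta,(\sigma_bu_b)_b)$ for $\sigma\in\{\pm1\}^P$.

Expand $\tilde L$ around $(\delta,0)$. The linear terms vanish, and the diagonal quadratic terms do not depend on $\sigma$. The Hessian differs from the one in Lemma 4 by $O^*(\delta)$. Hence, by Lemma 3,
$$F^*=\text{const}+C\delta^2\min_\sigma\sum_{b<c}\sigma_b\sigma_c\,(q_ba_b)(q_cd_c)+O^*(\delta^3). \tag{8}$$

### 5.3 From Interactions to Partition

Call a sequence $(a_b,d_b)$ a *chain*, and call $E(\sigma)=\sum_{b<c}\sigma_b\sigma_ca_bd_c$ its *energy*. If $d_b/a_b$ were constant, the energy would be a perfect square up to constants, as PARTITION requires. In our instances the ratio varies. We correct this by binding neighboring signs together.

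**Lemma 5 (Binding).** *Consider a chain of length $2k$ with positive entries and strictly decreasing ratios $g_b=d_b/a_b$. Put $g_{2k+1}=0$ and $\Delta=\sum_i|a_{2i}-a_{2i-1}|$. Suppose that $\Delta\le a_{\min}$ and*
$$a_{\min}^2\min_i(g_{2i}-g_{2i+1})>4a_{\max}^2\sum_i(g_{2i-1}-g_{2i})+g_1\Delta^2. \tag{9}$$
*Then every minimizer of $E$ has $\sigma_{2i-1}=-\sigma_{2i}$ for all $i$. On such sign vectors, $E$ is a constant plus the energy of the reduced chain*
$$(a_{2i}-a_{2i-1},\ d_{2i}-d_{2i-1})_{i\le k}$$
*at the signs $\sigma_{2i}$.*

*Proof.* Let $S_b=\sum_{c\le b}\sigma_ca_c$. Expanding the squares shows that
$$2E(\sigma)+\sum_ba_bd_b=\sum_b(g_b-g_{b+1})S_b^2 .$$
If $\sigma_{2i-1}=-\sigma_{2i}$ for all $i$, then $|S_{2i}|\le\Delta$ and $|S_{2i-1}|\le2a_{\max}$. The sum is then at most the right side of (9).

Otherwise, take the first $i$ with $\sigma_{2i-1}=\sigma_{2i}$. Then $|S_{2i}|\ge2a_{\min}-\Delta\ge a_{\min}$, so the sum is at least the left side of (9). The last claim follows by substitution. ∎

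**Proof of Theorem 2.** Fix a rational $p\in I$ and an instance from Lemma 2. In both parts we aim for the reduced chain
$$(-h^2\nu_i,\ -2h^2\nu_i)_{i\le n}, \tag{10}$$
whose energy is $h^4\big[(\sum_i\sigma_i\nu_i)^2-\sum_i\nu_i^2\big]$.

Suppose that $g_1>\dots>g_{2n}$, with $g_{2n+1}=0$, satisfy
$$g_l=1+o(1)\ \ (l\le 2n),\qquad g_{2i-1}-g_{2i}=\Theta(h^2),\qquad g_{2i}-g_{2i+1}=\Omega(h). \tag{11}$$
The chain $(A_l,g_lA_l)_{l\le2n}$ reduces to (10) exactly when
$$A_{2i}-A_{2i-1}=-h^2\nu_i,\qquad g_{2i}A_{2i}-g_{2i-1}A_{2i-1}=-2h^2\nu_i. \tag{12}$$
The matrix $\mathcal T$ of this system is block diagonal, with $\|\mathcal T^{-1}\|_\infty=O(h^{-2})$. Its solution $A^0$ has
$$A^0_{2i-1}=\frac{h^2\nu_i(2-g_{2i})}{g_{2i-1}-g_{2i}},$$
so every entry of $A^0$ is $\Theta(1)$. Lemma 5 applies to this chain. Indeed $\Delta=O(nh^2)$, the left side of (9) is $\Omega(h)$, and the right side is $O(nh^2)=o(h)$.

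*(a) Mean flow time.* Take $\gamma=0$ and $P=2n$, with
$$X_{2i-1}=1-ih,\qquad X_{2i}=1-ih-h^2 .$$
By Lemma 4, the ratios $g_b=d_b/a_b=X_b+O(\eta)$ satisfy (11). Set $q_b=A^0_b/a_b$. The chain in (8) is then $(A_b^0,g_bA_b^0)$, which reduces to (10).

*(b) Mean slowdown.* Take $\gamma=1$, $P=4n$, and every $q_b=1$. Then every $e_j$ equals $\pm\delta$, so there are only two exponents. We must now encode the instance in the sizes, and we do so by binding twice.

Put $s_{2i-1}=1+ih$ and $s_{2i}=1+ih+h^2$. The numbers $g_l=s_l^{-1-p}$ satisfy (11). Let $A^0$ solve (12) for these numbers. For $\|A-A^0\|_\infty\le h$, define a base instance by
$$\omega_{2l-1}=s_l,\qquad \omega_{2l}=s_l+h^4A_l/s_l\qquad(l\le2n).$$

Lemma 4 gives $(a_b,d_b)=(\omega_b^2,\omega_b^{1-p})+O(\eta)$. The ratio $d_b/a_b$ drops by $\Theta(h^4)$ after each odd index and by $\Omega(h^2)$ after each even index. Also $\Delta=O(nh^4)$. Since $nh^4=o(h^2)$, Lemma 5 applies.

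Divide the two coordinates of the reduced chain by $2h^4$ and $(1-p)h^4$ respectively. This only rescales its energy, and it yields the chain
$$(A_l,\ g_lA_l)+\mathrm{err}_l(A),\qquad l\le2n. \tag{13}$$
By Taylor's theorem and Lemma 4, the error has size $O(h^4+\eta/h^4)=O(h^4)$. Its Lipschitz constant in the maximum norm is $O(h^4+n\eta)=O(h^4)$.

The condition that (13) reduce to (10) therefore has the form
$$A=A^0-\mathcal T^{-1}\mathcal R(A),$$
where $\mathcal R$ has size and Lipschitz constant $O(h^4)$. The right side maps the ball $\|A-A^0\|_\infty\le h$ into itself and contracts it by a factor $O(h^2)$. So it has a fixed point, and iteration finds polynomially many bits of that point in polynomial time.

At the fixed point, the chain (13) has entries $\Theta(1)$ and ratios $g_l+O(h^4)$, which still satisfy (11). Lemma 5 applies a second time and gives (10).

*Completing both reductions.* In each case (8) becomes
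$$F^*=\text{const}+C'\delta^2\min_\sigma\Big(\sum_i\sigma_i\nu_i\Big)^2+O^*(\delta^3),$$
with an explicit $C'\ge1/\mathrm{poly}(n)$. To compute the constant to within $O^*(\delta^3)$, evaluate one order whose signs are bound as in Lemma 5 and subtract its known quadratic term.

Let $\ell$ be the input length. A nonzero signed sum has magnitude at least $2^{-\mathrm{poly}(\ell)}$. A suitable $\delta=2^{-\mathrm{poly}(\ell)}$ therefore separates yes-instances from no-instances and keeps all exponents in $I$.

Finally, round the sizes to polynomially many bits and recompute the weights from them. In part (a), round the exponents too. In part (b) they are already rational. By Lemma 3, the gap survives. ∎

### 5.4 A Second Batch

**Proof of Theorem 3.** Suppose a set $S$ of *early* jobs arrives at time 0, and the rest arrive at a time $\delta$ smaller than every size. No job completes before $\delta$, and Lemma 1 applies from then on.

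For a fixed order $\pi$, work done before $\delta$ lowers the order's value by at most $\delta H(S)$, and this amount is attainable. With $y_j=v_j^r$ and $f(Y)=Y^{1/r}$, we get
$$F^*=\delta\sum_jw_j+\min_\pi\Big[F^\pi-\delta f\Big(\sum_{j\in S}y_j\Big)\Big]. \tag{14}$$

Take $\gamma=1$ and $P=n$. The quantity $a_b$ depends only on $\omega_1,\dots,\omega_b$ and increases with $\omega_b$. We can therefore choose the $\omega_b$ one at a time, by bisection, so that $a_b=\nu_b$. Then $\omega_b=\sqrt{\nu_b}+O(\eta)$, and the spacing in Lemma 2 makes this a base instance.

Let the background and one job from each pair be early. Put $\sigma_b=1$ if the early job of pair $b$ is in position $2b$, and $\sigma_b=-1$ otherwise. For a regular order of the base instance,
$$\sum_{j\in S}y_j=Y_0+R(\sigma),\qquad R(\sigma)=\tfrac12r\rho\,\varepsilon^2\sum_b\sigma_b\nu_b ,$$
where $Y_0=1+o(1)$ does not depend on $\sigma$.

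Give the early job of pair $b$ size $X_b/(1-\xi_b)$ and its twin size $X_b/(1+\xi_b)$, with the corresponding slowdown weights. Choose $\xi_b=O^*(\delta)$ so that
$$\xi_b\,\frac{\partial L}{\partial\xi_b}(0,0,0)=\tfrac12r\rho\,\varepsilon^2\nu_b\,\delta f'(Y_0).$$
For small $\delta$, Lemma 3 shows that only regular orders can attain the minimum in (14). Expanding to first order gives
$$F^*=\text{const}+\delta\min_\sigma\Big[f(Y_0)+f'(Y_0)R(\sigma)-f\big(Y_0+R(\sigma)\big)\Big]+O^*(\delta^2).$$

Near 1, $f''$ is negative and bounded away from zero, so the bracket is $\Theta(R(\sigma)^2)$. Its minimum is 0 on yes-instances and at least $2^{-\mathrm{poly}(\ell)}$ on no-instances. Choose $\delta$ and round as in the proof of Theorem 2. ∎

## 6 Discussion

Theorem 1 shows that the direction of the assumption in [1] matters. When weights favor small jobs, sorting solves the problem. When they favor large jobs, it is strongly NP-hard. The reduction relies on $\alpha=p^3/(24(1-p))$ being positive, so it works throughout $0<p<1$, although sorting solves the case $p=1$ for all weights.

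Theorems 2 and 3 concern exact optimization only. Their gaps are exponentially small, and they do not exclude good approximations. In particular, the two exponents in Theorem 2(b) depend on the instance and are exponentially close. We do not settle the complexity for two exponents fixed in advance. We also do not settle mean flow time with only two exponents or only two arrival times.

## 7 Conclusion

The optimality of heSRPT rests on weights that favor small jobs, a common exponent, and a single batch. Together, these force the shortest-job-first order. Without any one of them, the choice of order can encode an NP-hard partition problem. Unless P = NP, efficient policies for these broader settings must either be approximate or rely on further assumptions.

## Appendix A: Proof of Lemma 1

We give the argument of [5] in our notation. Take any policy, and let $\pi$ be its order. The set $S(t)$ of unfinished jobs is always a prefix of $\pi$. Hence
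$$\sum_jw_jT_j=\int H(S(t))\,dt\ \ge\ \int\sum_{j\in S(t)}v_j\theta_j(t)^{p_j}\,dt=F^\pi .$$

For the converse, we first check that $H$ is submodular. Let nonempty sets $S$ and $S'$ have minimizers $\lambda\ge\lambda'$ in (1). Use $\lambda$ for $S\cup S'$ and $\lambda'$ for $S\cap S'$. Since each $\varphi_j$ is decreasing,
$$H(S\cup S')+H(S\cap S')\le H(S)+H(S').$$

Now fix any order $\pi$ and its prices. Adding job $k$ to $\{1,\dots,k-1\}$ raises $H$ by $w_k$. By submodularity, adding it to a subset raises $H$ by at least $w_k$. Thus $H(S)\ge\sum_{j\in S}w_j$ for every $S$.

Run the policy that always uses the shares attaining $H(S(t))$. It completes every job, and its cost is at most $\int H(S(t))\,dt=\sum_jv_jx_j=F^\pi$. ∎

## Appendix B: Proof of Lemma 2

Take a PARTITION instance of positive integers $c_1,\dots,c_m$ [8]. Let $R=20+\sum_ic_i$ and $(t_0,t_1,t_2,t_3)=(1,2,7,8)$. For $i\le m$ and $k\in\{0,1,2,3\}$, create the number
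$$(4m+4i+k)R^{m+1}+t_kR^i+c_i\mathbf 1[k=0].$$

In any signed sum, the coefficients of $R^0,\dots,R^m$ are smaller than $R$ in magnitude. If the sum is zero, they must all vanish. The coefficient of $R^i$ vanishes only if group $i$ has signs $\pm(+,-,-,+)$. These signs also cancel the group's contribution to $R^{m+1}$. A zero signed sum therefore exists exactly when one exists for the $c_i$.

Divide all $n=4m$ numbers by $(n+4)R^{m+1}$. They then lie in $[1,2]$ and differ by at least $1/(2n+8)$. ∎

## Appendix C: Proof of Lemma 3

Here "polynomial" means polynomial in $n$, and indices run over all $M=\mathrm{poly}(n)$ jobs.

*Part 1.* Fix an order, and let $\Psi_k(t)$ be the bracket in (4) for the $k$th prefix. It is strictly convex in $t$ when the $y_j$ are positive. The prices are therefore determined by the system
$$\Psi_k(t_k)=z_k,\qquad \Psi_k'(t_k)=0\qquad(k\le M).$$

At the base instance, the solution is $t_k=\ln z_k$ and $y_k=z_k^r-z_{k-1}^r\ge1/\mathrm{poly}(n)$. There the Jacobian in $(y_1,t_1,y_2,t_2,\dots)$ is triangular, with diagonal entries $z_k^{-\rho}/r$ and $\rho z_k$. Its entries and the reciprocals of its diagonal entries are polynomially bounded. Its inverse therefore has norm at most $2^{\mathrm{poly}(n)}$.

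The equations are holomorphic and polynomially bounded on a complex polydisc of radius $1/\mathrm{poly}(n)$ about this point. For data within a sufficiently small distance $2^{-\mathrm{poly}(n)}$, Newton's iteration with the fixed base Jacobian is thus a contraction with factor $1/2$. It yields a holomorphic solution in which each $y_k$ differs from its base value by at most half that value.

Cauchy's estimates now bound the derivatives of $F^\pi$. The same iteration evaluates $F^\pi$ to the required precision.

*Part 2.* Consider the base instance. An irregular order lists some job $j$ immediately before a job $i$ with $x_i\ge x_j+n^{-9}$ and $w_i\le w_j$. Let $z$ be the total weight listed before both. Put
$$Y_i=(z+w_i)^r-z^r,\qquad Y_j=(z+w_j)^r-z^r,$$
$$J=(z+w_i+w_j)^r-(z+w_i)^r-(z+w_j)^r+z^r .$$
Then $Y_i\le Y_j$ and $J\ge1/\mathrm{poly}(n)$. By (2), exchanging the two jobs lowers the value by
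$$x_i\big[(Y_i+J)^{1/r}-Y_i^{1/r}\big]-x_j\big[(Y_j+J)^{1/r}-Y_j^{1/r}\big].$$

By concavity, the first bracket is at least the second. The improvement is therefore at least $(x_i-x_j)$ times the second bracket, and this product is at least $1/\mathrm{poly}(n)$. By Part 1, half of this gap persists within distance $1/B$ of the base instance, after enlarging $B$. ∎
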